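# Identifiability and minimax rates for the linear stochastic heat equation observed on arbitrary interior sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the volatility and the diffusivity of the stationary linear stochastic heat equation on an interval. The solution is observed on an arbitrary deterministic set of space-time points, within a fixed time horizon and at a fixed distance from the boundary. For parameters in a compact rectangle, we determine the Kullback–Leibler divergence by an explicit sum over parabolic dyadic boxes. The formula holds up to constants that do not depend on the set, and up to an additive term of the order of the squared parameter distance. It yields a necessary and sufficient geometric criterion for identifiability. It also gives the minimax risk of every finite design up to a constant factor. On a grid with $M$ spatial and $N$ temporal steps, the optimal rate is exactly $(M^3\wedge N^{3/2})^{-1/2}$.

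**MSC 2020.** Primary 60H15, 60G30; secondary 62C20, 62M40.

**Keywords.** Equivalence of Gaussian measures, infill asymptotics, irregular designs, optimal rate of convergence, stochastic partial differential equations.

## 1. Introduction

What can be learned about a stochastic partial differential equation depends on where its solution is measured. This is already visible for the equation

$$dX_t(x)=\vartheta\,\partial_x^2X_t(x)\,dt+\sigma\,dW_t(x),\qquad X_t(0)=X_t(1)=0,\tag{1.1}$$

driven by space-time white noise, with unknown parameter $\theta=(\sigma^2,\vartheta)$. Estimators based on variations in time or in space have been analyzed by Pospíšil and Tribe [16], Cialenco and Huang [8], Bibinger and Trabs [3] and Chong [7].

The closest earlier work is that of Hildebrandt and Trabs [11]. They proved that a spatial profile determines only $\sigma^2/\vartheta$, while the trajectory at one location determines only $\sigma^2/\sqrt\vartheta$. On an $M\times N$ grid they estimated $\theta$ at the rate $(M^3\wedge N^{3/2})^{-1/2}$ and showed that this rate is almost optimal. When $M^2/N\to0$, their lower bound loses a logarithm and covers only estimators based on time increments. They conjectured that the latter restriction is unnecessary.

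The number of observations therefore does not measure the information about $\theta$. The arguments of [11] rely on Fourier analysis along lines and grids, and leave open which geometric quantity does measure it.

Lower bounds are also known for local averages of the solution [1, 2] and for noisy observations [15]. In spatial statistics, equivalence of Gaussian laws has been studied on full domains [5, 12, 21]. Recent efficiency results use regular sampling [18] or a nondegenerate Whittle approximation of the information [22]. None of these results gives a criterion for a general observation set.

We consider the stationary solution of (1.1) on an arbitrary deterministic set $E\subset[0,T]\times[b,1-b]$, with $T,b>0$ fixed. Our results are the following.

1. For parameters in a compact rectangle, the Kullback–Leibler divergence is comparable to an explicit multiscale sum, up to a term of order $|\theta-\theta'|^2$. The constants do not depend on $E$ (Theorem 3.1).
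2. The parameter is identifiable from $E$ if and only if certain series diverge. These series depend only on the geometry of $E$ (Theorem 3.2 and Corollary 3.3).
3. The same multiscale sum determines, up to a constant factor, the minimax risk over the rectangle for every finite design (Theorem 4.1). For grids with $b>0$, this removes both the logarithm and the restriction to increments from the lower bound in [11].

The criterion reveals effects that lines and grids do not show. Some sequences of points on a parabola identify both parameters, while slightly sparser ones do not. Other sets have a critical diffusivity, above which $\theta$ is identifiable and below which it is not.

Our sum has two parts. The first measures how much the covariance of two increments changes at a given location and scale. It is modelled on the square function of Jones [13]; see [6] for parabolic geometry. The second accounts for many small spatial displacements that jointly reveal the spatial gradient of $X$ at a larger scale. It resembles the dyadic energies of Hedberg and Wolff [10].

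For the upper bound on the divergence we extend the covariance difference from $E\times E$ by Whitney's method [19, Chapter VI]. The link between such extensions and equivalence is classical [12], and reproducing kernel spaces are used for SPDE lower bounds in [2]. For the reverse bound we test a Hilbert–Schmidt operator against localized functions, in the spirit of Rochberg and Semmes [17]. The obstacle is that increments are far from orthogonal on a general set, because they share the large-scale gradient of the field. We isolate this contribution and show that it can be absorbed.

Section 2 describes the covariance structure. Sections 3 and 4 contain the results on identifiability and estimation, and Section 5 gives examples. The proofs are in Section 6 and the appendix.

## 2. Properties of the solution process

Fix $T>0$, $b\in(0,1/2)$ and a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior and sides parallel to the axes. The stationary solution is
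$$X_t(x)=\sum_{k\ge1}u_k(t)\sqrt2\sin(\pi kx),$$
where the $u_k$ are independent stationary Ornstein–Uhlenbeck processes with rate $\vartheta\pi^2k^2$ and volatility $\sigma$. For a nonempty set $E\subset[0,T]\times[b,1-b]$, let $P_\theta^E$ be the law of $(X_t(x))_{(t,x)\in E}$. Constants in $\lesssim$ and $\asymp$ never depend on $E$. Unless the parameters are declared fixed, they are also uniform over $\theta,\theta'\in\Theta$.

For $z=(t,x)\ne0$, define the parabolic length and the aspect ratio by
$$|z|=|t|^{1/2}\vee|x|,\qquad R(z)=x^2/|t|\in[0,\infty].$$
Distances, balls and diameters in space-time refer to this length. The local behavior of $X$ is described by the variogram
$$\gamma_\theta(z)=\frac{\sigma^2}{2\vartheta}\,\mathbf E\big|x+\sqrt{2\vartheta|t|}\,Z\big|\asymp|z|,\qquad Z\sim\mathcal N(0,1).$$

Given $\theta$ and $\theta'=(\sigma'^2,\vartheta')$, put
$$h=\gamma_{\theta'}-\gamma_\theta,\qquad\Lambda=\log(\gamma_{\theta'}/\gamma_\theta),\qquad\lambda=|\theta'-\theta|,$$
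where $\lambda$ is the Euclidean distance. Since $\Lambda(z)$ depends only on $R(z)$, we also write $\Lambda(R)$. Its endpoint values are
$$\Lambda_0=\log\frac{\sigma'^2/\sqrt{\vartheta'}}{\sigma^2/\sqrt\vartheta},\qquad\Lambda_\infty=\log\frac{\sigma'^2/\vartheta'}{\sigma^2/\vartheta}.$$
We abbreviate
$$\mu=|\Lambda_0-\Lambda_\infty|,\qquad c_*=|\Lambda_0|\wedge|\Lambda_\infty|,\qquad\phi(R)=|\Lambda(R)-\Lambda_\infty|.$$
Note that $\lambda\asymp|\Lambda_0|+|\Lambda_\infty|$ and $|h(z)|\asymp|z||\Lambda(z)|$.

**Lemma 2.1.** *The function $\Lambda$ is continuous on $[0,\infty]$, and it is strictly monotone unless $\vartheta=\vartheta'$. It satisfies*
$$|\Lambda(R)-\Lambda_0|\asymp\mu(1\wedge R),\qquad|\Lambda'(R)|\asymp\phi(R)\asymp\frac1{\sqrt{1+R}}\Big|\int_\vartheta^{\vartheta'}e^{-R/(4v)}dv\Big|.\tag{2.1}$$
*With $c_0=e^{\Lambda_0}-1$ and $c_\infty=e^{\Lambda_\infty}-1$, we have*
$$h=c_0\gamma_\theta+x^2\zeta=c_\infty\gamma_\theta+\eta,\qquad\eta(z)=\frac{\sigma'^2}{2\vartheta'}\int_\vartheta^{\vartheta'}\sqrt{\frac{|t|}{\pi v}}\,e^{-x^2/(4v|t|)}dv.\tag{2.2}$$
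*On $\{|z|\asymp1\}$ these functions are smooth, each derivative of $\zeta$ and $\eta$ is $O(\mu)$, the function $\zeta$ has constant sign with $|\zeta|\asymp\mu$, and*
$$|\partial_t^j\partial_x^k\eta(z)|\lesssim(1+R(z))^{2j+k}\phi(R(z)).\tag{2.3}$$

The right side of (2.3) is read as zero when $R(z)=\infty$. From (2.1) we obtain, for some $c>0$ and all $u\ge0$,
$$\lambda\frac{x^2}{|z|^2}\lesssim|\Lambda_0|+|\Lambda(z)|,\qquad\phi(R+u)\lesssim e^{-cu}\phi(R),\qquad\phi(R+1)\asymp\phi(R).\tag{2.4}$$

For finite $E$, let $H_E$ be the space of signed measures on $E$ with total mass zero. We write $\nu(f)=\int f\,d\nu$, so that $\nu(x)$ is the first spatial moment. Define
$$\|\nu\|^2=\frac1{4\pi^2}\iint\frac{|\hat\nu(\tau,\xi)|^2}{\tau^2+\xi^4}\,d\tau\,d\xi,\qquad A(\nu,\nu')=-\frac12\iint h(p-q)\,\nu(dp)\nu'(dq).$$
The form $-\frac12\iint\gamma_\theta(p-q)\nu(dp)\nu'(dq)$ has spectral weight $\sigma^2/(\tau^2+\vartheta^2\xi^4)$. Hence
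$$\|\delta_p-\delta_q\|^2\asymp|p-q|,\qquad|A(\nu,\nu')|\lesssim\lambda\|\nu\|\|\nu'\|.\tag{2.5}$$
Let $D=D_E(\theta,\theta')$ be the squared Hilbert–Schmidt norm of $A$ on $H_E$.

**Proposition 2.2.** *For finite $E$, the eigenvalues $1+\xi_j$ of the covariance matrix of $P^E_{\theta'}$ relative to that of $P^E_\theta$ lie in a fixed compact subset of $(0,\infty)$. Moreover,*
$$\mathrm{KL}(P^E_{\theta'}\|P^E_\theta)\asymp\sum_j\xi_j^2,\qquad\lambda^2+\sum_j\xi_j^2\asymp\lambda^2+D.$$

## 3. Information and identifiability

A *box* of size $\ell_Q=2^{-j}$, $j\in\mathbb Z$, is a set
$$Q=[i4^{-j},(i+1)4^{-j})\times[k2^{-j},(k+1)2^{-j}),\qquad i,k\in\mathbb Z.$$
Each box has eight children. A finite set $F$ *belongs to* $Q$ if it meets $Q$ and $\ell_Q/2<\operatorname{diam}F\le\ell_Q$. Empty suprema are zero. Define
$$\beta(Q)=\sup\frac{|h(p-q)-h(p'-q)-h(p-q')+h(p'-q')|}{|p-p'|^{1/2}|q-q'|^{1/2}}.$$
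The supremum is over $p\ne p'$ and $q\ne q'$ in $E$ such that $\{p,p',q,q'\}$ belongs to $Q$. The two pairs may overlap or coincide.

Let $w(Q)$ be the supremum of the spatial separations $|x_p-x_q|$ over pairs in $E$ belonging to $Q$. Summing over all boxes $P\subset Q$, including $Q$ itself, put
$$m(Q)=\frac1{\ell_Q}\sum_{P\subset Q}\frac{w(P)^2}{\ell_P},\qquad\omega(Q)=1\wedge m(Q).$$
For $K\ge1$, set
$$\mathcal I_E(\theta,\theta')=\sum_Q\beta(Q)^2+\sum_Q\big(|\Lambda_\infty|\,\omega(Q)-K|\Lambda_0|\big)_+^2.\tag{3.1}$$

**Theorem 3.1.** *There is $K_0=K_0(\Theta)$ such that for every $K\ge K_0$, every nonempty $E\subset[0,T]\times[b,1-b]$ and all $\theta,\theta'\in\Theta$,*
$$|\theta-\theta'|^2+\mathrm{KL}(P^E_{\theta'}\|P^E_\theta)\asymp|\theta-\theta'|^2+\mathcal I_E(\theta,\theta').$$
*The constants depend only on $\Theta,T,b,K$. The two laws are equivalent if $\mathcal I_E(\theta,\theta')<\infty$ and mutually singular otherwise.*

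To express identifiability in terms of $E$ alone, we introduce three more coefficients. Each is computed from the pairs or triples in $E$ that belong to $Q$:

- $d_R(Q)$ is the supremum of $1\wedge|R(p-q)-R|$ over pairs;
- $s(Q)$ is the supremum over triples of the shortest side divided by $\ell_Q$;
- $R(Q)$ is the infimum of $R(p-q)$ over pairs, with $\inf\emptyset=\infty$.

For $0<R<\infty$, put
$$S_0(E)=\sum_Q\omega(Q)^2,\qquad S_R(E)=\sum_Q\big(d_R(Q)^2+s(Q)\big),$$
$$\vartheta_c(E)=\sup\Big\{v>0:\ \sum_Qe^{-R(Q)/(2v)}<\infty\Big\}.$$

**Theorem 3.2.** *Let $E\subset[0,T]\times[b,1-b]$ be infinite and let $\theta\ne\theta'$ be in $(0,\infty)^2$. If $\Lambda$ has no zero in $[0,\infty]$, then $P_\theta^E\perp P^E_{\theta'}$. Otherwise its zero $R_*$ is unique, and the following holds.*

*(i) If $R_*<\infty$, the laws are equivalent if and only if $S_{R_*}(E)<\infty$.*

*(ii) If $R_*=\infty$, they are equivalent if and only if $\sum_Q\beta(Q)^2<\infty$. This holds when $\vartheta\vee\vartheta'<\vartheta_c(E)$ and fails when $\vartheta\vee\vartheta'>\vartheta_c(E)$.*

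Call $\theta$ *identifiable from $E$* if the laws $P^E_\theta$, $\theta\in(0,\infty)^2$, are pairwise singular. For any $\vartheta\ne\vartheta'$, every $R_*\in[0,\infty]$ is the zero of $\Lambda$ for suitable volatilities. Theorem 3.2 therefore gives the following test.

**Corollary 3.3.** *The parameter is identifiable from an infinite set $E\subset[0,T]\times[b,1-b]$ if and only if $\vartheta_c(E)=0$ and $S_R(E)=\infty$ for all $R\in[0,\infty)$.*

For equation (1.1), the two lines of [11, Proposition 2.3] are the cases $S_0(E)=0$ and $\vartheta_c(E)=\infty$.

## 4. Parameter estimation

Fix $K=K_0$ and define
$$\mathfrak r(E)=\sup\{|\theta-\theta'|:\ \theta,\theta'\in\Theta,\ \mathcal I_E(\theta,\theta')\le1\}.$$

**Theorem 4.1.** *For every nonempty finite $E\subset[0,T]\times[b,1-b]$,*
$$\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E_\theta|\hat\theta-\theta|^2\asymp\mathfrak r(E)^2,$$
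*where the infimum is over all estimators based on $X|_E$. The constants depend only on $\Theta,T,b$. The upper bound is attained by maximizing the likelihood over a suitable finite subset of $\Theta$.*

No condition on the spacing or on the number of points is needed.

**Corollary 4.2.** *Let $E_n$ be increasing finite subsets of $[0,T]\times[b,1-b]$ with union $E$. Consistent estimators on $\Theta$ exist if and only if $\mathcal I_E(\theta,\theta')=\infty$ for all distinct $\theta,\theta'\in\Theta$. They can then be chosen uniformly consistent.*

**Corollary 4.3.** *Let $M,N\ge1$ and $E=\{(iT/N,\ b+k(1-2b)/M):0\le i\le N,\ 0\le k\le M\}$. Then $\mathfrak r(E)\asymp(M^3\wedge N^{3/2})^{-1/2}$.*

For $b>0$, this sharpens [11, Theorem 5.1] and confirms the conjecture stated after that theorem.

## 5. Examples

Let $z_*$ be an interior point of the observation window. All sequences below start close enough to $z_*$ to lie in the window.

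**Points on a parabola.** Let $E$ consist of $z_*$ and the points $z_n=z_*+(x_n^2,x_n)$, where $x_n$ decreases strictly to zero. Then
$$\theta\text{ is identifiable from }E\iff\sum_nx_{n+1}/x_n=\infty.$$
Suppose the series converges. A pair or triple with outermost point $z_n$ then has diameter $\asymp x_n$ and contributes $O(x_{n+1}/x_n)$ to $d_1$ or $s$. Hence $S_1(E)<\infty$.

Conversely, equivalence for two distinct parameters forces $\Lambda(p-q)\to0$ as $|p-q|\to0$ in $E$. This gives $R_*=1$ and $x_{n+1}/x_n\to0$. The triples $\{z_*,z_n,z_{n+1}\}$ and $S_1(E)<\infty$ then show that the series converges. Thus $x_n=1/n!$ identifies both parameters, while $x_n=1/(n!)^2$ does not.

**A critical diffusivity.** Let $a>0$, $x_n=2^{-n^2}$ and $z_n=z_*+(x_n^2/(2a\log n),x_n)$. For $k>n$ we have $R(z_n-z_k)=2a\log n+o(1)$, so $\vartheta_c(\{z_n\})=a$. Two distinct parameters with the same value of $\sigma^2/\vartheta$ give equivalent laws if both diffusivities are below $a$. They give singular laws if one exceeds $a$.

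**The second sum in (3.1) is needed.** Take $T=1$, the points $(i/n,\frac12+(-1)^in^{-3/4})$ for $0\le i\le n$ with $n$ large, and fixed $\theta\ne\theta'$ with $\Lambda_0=0$. On differences of these points, $|h(z)|\lesssim n^{-3/2}/|z|$. Hence $\beta(Q)\lesssim n^{-3/4}\ell_Q^{-1/2}$ and $\sum\beta(Q)^2\lesssim1$. At each scale $n^{-1/2}\lesssim\ell\le1$, however, about $\ell^{-2}$ boxes have $\omega(Q)\asymp\ell$. The divergence is therefore of order $\log n$.

## 6. Proofs of the main results

In Sections 6.1–6.3, $E$ is finite and $\theta\ne\theta'$. A box is *occupied* if it meets $E$. The $n$-th ancestor of $Q$ is $Q^{(n)}$.

For numbers $u(P)\ge0$, we write $\tilde u(Q)$ for their maximum over all boxes of size comparable to $\ell_Q$ at distance $O(\ell_Q)$ from $Q$. The constants in this notation may grow from line to line, and always $\sum\tilde u^2\lesssim\sum u^2$.

By (2.5), $\beta\lesssim\lambda$. Also, $|\Lambda(p-q)|\lesssim\beta(Q)$ whenever $\{p,q\}\subset E$ belongs to $Q$. The quantities $D$, $\beta$ and $m$ are invariant under dyadic parabolic dilations.

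### 6.1. Configurations of three points

**Lemma 6.1.** *Let a triple $\{p,p',q\}\subset E$ belong to $Q$, with shortest side $|p-p'|=s\ell_Q$. Then, for each of its sides $z$,*
$$|h(q-p)-h(q-p')|\lesssim\ell_Q\sqrt s\,\beta(Q),\qquad\sqrt s\,\big(c_*+|\Lambda(z)|\big)\lesssim\beta(Q).$$

*Proof.* Take $\ell_Q=1$ and write $\beta=\beta(Q)$. The two longer sides have length $\asymp1$. We have
$$2A(\delta_{p'}-\delta_p,\delta_q-\delta_p)=h(p-p')+h(q-p)-h(q-p').$$
Adding and subtracting the permutations of this identity gives the first claim. It also gives $|h(p-p')|\lesssim\beta\sqrt s$, and $|h|\lesssim\beta$ on the longer sides. This proves the bound on $|\Lambda(z)|$. Since $\gamma_\theta$ is Lipschitz in the parabolic metric, we further obtain
$$|\Lambda(q-p)-\Lambda(q-p')|\lesssim\beta\sqrt s.$$

Suppose that $c_*>0$ and $\beta\le\varepsilon c_*\sqrt s$ with $\varepsilon$ small. The three aspect ratios then lie in the interval $\{|\Lambda|\le c_*/2\}\subset(0,\infty)$. On this interval, (2.1) gives
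$$R|\Lambda'(R)|\gtrsim|\Lambda(R)-\Lambda_0|\wedge\phi(R)\ge c_*/2.$$
So the logarithms of the three ratios differ by $O(\varepsilon)$, and those of the two longer sides differ by $O(\varepsilon s)$.

Write $q-p=(t,x)$ and $p-p'=(\tau,\alpha x)$. Then $|\alpha|\asymp s$, $|1+\alpha|\asymp1$ and $\tau/t=\pm\alpha^2(1+O(\varepsilon))$. Comparing the ratios of the longer sides yields
$$(1+\alpha)^2-|1\pm\alpha^2|=O(\varepsilon s).$$
The left side has modulus $2|\alpha|$ or $2|1+\alpha|(1\wedge|\alpha|)$. Both are $\gtrsim s$, which is a contradiction for small $\varepsilon$. ∎

### 6.2. The lower bound on the divergence

The next lemma isolates the contribution of the spatial gradient.

**Lemma 6.2.** *Fix $C_0\ge8$. There are numbers $a(Q),\bar a(Q)\ge0$ with $\sum_Q(a(Q)^2+\bar a(Q)^2)\lesssim D$ and $\bar a\lesssim\lambda$ that have the following property. Put $\Gamma(Q)=\sum_{n\ge0}2^{-n}\bar a(Q^{(n)})$. Let $\nu,\nu'\in H_E$ be supported within distance $C_0\ell_Q$ of $Q$. Assume that their supports are at least $\ell_Q/C_0$ apart, or that $\nu'=\delta_q-\delta_{q'}$ with $|q-q'|\ge\ell_Q/C_0$. Then*
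$$|A(\nu,\nu')|\le a(Q)\|\nu\|\|\nu'\|+\Gamma(Q)\,\frac{|\nu(x)\nu'(x)|}{\ell_Q}.\tag{6.1}$$
*Moreover, for every $\varepsilon>0$,*
$$\#\{Q:\Gamma(Q)>\varepsilon\lambda\}\le C_\varepsilon D/\lambda^2.\tag{6.2}$$

*Proof.* Choose a smooth $\psi\ge0$, $\psi\ne0$, supported in the unit ball, and let $\psi_\ell(t,x)=\psi(t/\ell^2,x/\ell)$. For a box $P$, define $\Pi_P\nu\in L^2(P)$ by
$$\Pi_P\nu(y)=\ell_P^{-1}\nu\big(\psi_{\ell_P}(\cdot-y)\big),$$
and let $\nu_P$ be its norm. Summing over dyadic $\ell$, we have $\sum_\ell\ell^4|\hat\psi(\ell^2\tau,\ell\xi)|^2\asymp(\tau^2+\xi^4)^{-1}$. Plancherel's theorem therefore gives $\sum_P\nu_P^2\asymp\|\nu\|^2$.

Transport $A$ to the image of $H_E$ in $\bigoplus_PL^2(P)$, and extend it by zero on the orthogonal complement. The operator norms $a_{PP'}=a_{P'P}$ of its blocks satisfy
$$a_{PP'}\lesssim\lambda,\qquad\sum_{P,P'}a_{PP'}^2\lesssim D,\qquad|A(\nu,\nu')|\le\sum_{P,P'}a_{PP'}\nu_P\nu'_{P'}.$$

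Normalize $\|\nu\|=\|\nu'\|=1$. Put $\ell=\ell_Q$ and $\kappa=|\nu(x)|/\sqrt\ell$, and define $\kappa'$ likewise. With $L=\partial_t-\partial_x^2$, we have $|\nu(f)|\le\|Lf\|_2$ for $f\in C_c^\infty$. Cutting off a centered linear function at scale $\ell$ gives $\kappa\lesssim1$.

Let $\ell_P=2^n\ell$ with $n\ge0$. Subtract from $\psi_{\ell_P}(\cdot-y)$ its value and its linear term in $x$ at a point of $Q$. After a cutoff at scale $\ell$, the remainder $f$ has $\|Lf\|_2\lesssim4^{-n}\ell^{-1/2}$. Hence
$$\nu_P\lesssim2^{-n/2}\kappa+2^{-3n/2}.\tag{6.3}$$
Let $\mathcal U(Q)$ consist of the boxes of size $\ell$ within distance $(C_0+1)\ell$ of $Q$. Call the smaller boxes within this distance *small*. Every other box with $\nu_P\ne0$ or $\nu'_P\ne0$ lies in some $\mathcal U(Q^{(n)})$, and we call it *large*.

*Two small boxes.* Put $\varpi=\operatorname{diam}(P\cup P')/\ell$. For separated supports, $\varpi\gtrsim1$ whenever $\nu_P\nu'_{P'}\ne0$. In the other case, $\nu_{P'}'^2\lesssim\ell_{P'}/\ell\le\varpi$, and only $O(1)$ boxes $P'$ of each size contribute. In both cases $\sum\varpi^{-1/2}\nu_P^2\nu_{P'}'^2\lesssim1$. By Cauchy–Schwarz, the squared contribution is at most a constant times $\sum_{P,P'\text{ small}}\varpi^{1/2}a_{PP'}^2$. A fixed pair $(P,P')$ occurs for $O(1)$ boxes $Q$ of each size. Summing over $Q$ therefore gives $O(D)$.

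*One small and one large box.* By (6.3), the squared contribution is at most a constant times
$$\sum_{n\ge0}2^{-n/2}\sum_{P'\in\mathcal U(Q^{(n)})}\ \sum_{P\text{ small}}a_{PP'}^2.$$
A fixed triple $(n,P,P')$ occurs for $O(1)$ boxes $Q$, so this also sums to $O(D)$.

*Two large boxes.* For sizes $2^n\ell$ and $2^{n+k}\ell$ with $k\ge0$, (6.3) gives
$$\nu_P\nu'_{P'}\lesssim2^{-k/2}(2^{-n}\kappa\kappa'+4^{-n}).$$
With a large constant $C$, define
$$\bar a(Q)=C\sum_{k\ge0}2^{-k/2}\sum_{P\in\mathcal U(Q)}\ \sum_{P'\in\mathcal U(Q^{(k)})}a_{PP'}.$$
Then $\bar a\lesssim\lambda$ and $\sum\bar a^2\lesssim D$. The contribution is at most $\kappa\kappa'\Gamma(Q)+\sum_n4^{-n}\bar a(Q^{(n)})$. As a sequence in $Q$, the last term has $\ell^2$-norm at most $\sum_n4^{-n}8^{n/2}\|\bar a\|_{\ell^2}\lesssim\sqrt D$. Collecting the square-summable terms into $a(Q)$ proves (6.1).

Since $\bar a\lesssim\lambda$, the terms of $\Gamma$ with $n>n_\varepsilon$ sum to at most $\varepsilon\lambda/2$. The remaining finite sum has squared $\ell^2$-norm at most $C_\varepsilon D$. Chebyshev's inequality gives (6.2). ∎

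**Proposition 6.3.** $\sum_Q\beta(Q)^2\lesssim D$.

*Proof.* Consider two pairs whose union belongs to $Q$. Either one of them has length at least $\ell_Q/8$, or they are at least $\ell_Q/4$ apart. Thus (6.1) applies.

Let $z=(t,x)$ be the difference vector of either pair. We have $(|z|/\ell_Q)|\Lambda(z)|\lesssim\tilde\beta(Q)$. For a long pair this is immediate. For a short pair, apply Lemma 6.1 with a distant point of the other pair. By (2.4), $\lambda x^2/(|z|\ell_Q)\lesssim|\Lambda_0|+\tilde\beta(Q)$. Therefore
$$\beta(Q)\lesssim a(Q)+\big(|\Lambda_0|+\tilde\beta(Q)\big)\Gamma(Q)/\lambda.$$
Let $G$ be the sum of $\Gamma(Q)^2$ over occupied boxes. It is finite, because there are at most $\#E$ occupied boxes of each size. By (6.2),
$$\sum\beta^2\le C_\varepsilon D+C\varepsilon^2\sum\beta^2+C\Lambda_0^2G/\lambda^2.\tag{6.4}$$

Call $Q$ *thick* if more than $64$ of its fourth-generation descendants are occupied. These descendants are arranged in $16$ columns, where a column consists of boxes with the same spatial interval. Some column of a thick box thus contains five occupied boxes. The first, third and fifth give a triple with all sides $\asymp\ell_Q$ and all aspect ratios at most $1$.

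For a side $z$ of this triple, Lemma 6.1 gives $c_*+|\Lambda(z)|\lesssim\tilde\beta(Q)$. If $c_*=|\Lambda_\infty|$, we use in addition that $\mu\asymp\phi(1)\le|\Lambda(z)|+|\Lambda_\infty|$. In either case $|\Lambda_0|\lesssim\tilde\beta(Q)$, so
$$\Lambda_0^2\,\#\{\text{thick boxes}\}\lesssim\sum\beta^2.$$

Now square the identity $\Gamma(Q)=\sum_{n<4}2^{-n}\bar a(Q^{(n)})+2^{-4}\Gamma(Q^{(4)})$ and sum over occupied boxes. Ancestors that are not thick contribute at most $2\cdot2^{-8}\cdot64\,G=G/2$. Using (6.2) for the thick ancestors, we find
$$G\le C_\varepsilon D+C\varepsilon^2\lambda^2\,\#\{\text{thick boxes}\}.$$
Insert this in (6.4) and choose $\varepsilon$ small. The terms containing $\sum\beta^2$ can be absorbed, since this sum is finite. ∎

**Proposition 6.4.** *There is $K_0$ such that $\sum_Q(|\Lambda_\infty|\omega(Q)-K|\Lambda_0|)_+^2\lesssim D$ for all $K\ge K_0$.*

*Proof.* The sum decreases in $K$, so it suffices to find one $K\ge2$. The sum vanishes unless $K|\Lambda_0|<|\Lambda_\infty|$. We may thus assume that $\delta=|\Lambda_0/\Lambda_\infty|$ satisfies $K\delta<1$. Divide $h,\Lambda,\beta,a,\Gamma$ and $\sqrt D$ by $|\Lambda_\infty|$. In these units, $\lambda\asymp\mu\asymp1$ and $c_*=\delta$. Constants are independent of $K$ unless indicated.

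Put
$$v(P)=\frac{w(P)^2}{\ell_P^2},\qquad V(Q)=\sum_{P\subset Q}\frac{\ell_P}{\ell_Q}m(P)^2,\qquad\mathsf t(Q)=\sum_{P\subset Q}\Big(\frac{\ell_P}{\ell_Q}\Big)^2\sqrt{v(P)}.$$
Then $v\le1$, and $v\lesssim\delta+\beta$ by (2.4). Also,
$$m(Q)=v(Q)+\tfrac12\sum_{P\text{ child of }Q}m(P).\tag{6.5}$$
For each $P$ with $w(P)>0$, choose a pair $p_P,q_P\in E$ belonging to $P$ with $x_{p_P}-x_{q_P}=w(P)$. Define
$$\nu^Q=\sum_{P\subset Q}\sqrt{v(P)}\,(\delta_{p_P}-\delta_{q_P}).$$
This measure is supported within distance $\ell_Q$ of $Q$, and $\nu^Q(x)=\ell_Qm(Q)$.

*Step 1.* We show that
$$\mathsf t(Q)^2+\|\nu^Q\|^2/\ell_Q\lesssim m(Q)+V(Q).\tag{6.6}$$
If the occupied fourth-generation descendants of a box meet more than two columns, that box contains a box of comparable size with $v\gtrsim1$. Every other box has at most $2\cdot4^4$ such descendants. Lemma A.1 with exponent $5/2$ gives
$$\sum_{P\subset Q\text{ occupied}}(\ell_P/\ell_Q)^{5/2}\lesssim1+m(Q).$$
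By Cauchy–Schwarz,
$$\mathsf t(Q)^2\lesssim\sum_{P\subset Q}(\ell_P/\ell_Q)^{3/2}v(P)+m(Q)^2.\tag{6.7}$$
This proves the bound on $\mathsf t(Q)$.

For the norm we use the numbers $\nu^Q_P$ from the proof of Lemma 6.2. If $\ell_P\le\ell_Q$, the mean value theorem gives
$$\ell_P^{-1/2}\nu^Q_P\lesssim\sum_{P_1}\big(m(P_1)+\mathsf t(P_1)\big)+\sum_{P_2}\sqrt{v(P_2)}.$$
Here $P_1\subset Q$ ranges over the $O(1)$ boxes of size $\ell_P$ near $P$. The box $P_2\subset Q$ ranges over the larger boxes whose chosen pair has a point within distance $\ell_P$ of $P$.

There are $O(1)$ such $P_2$ of each size. The square of the last sum is therefore at most a constant times $\sum_{P_2}(\ell_{P_2}/\ell_P)^{1/2}v(P_2)$. Each $P_2$ occurs for $O(1)$ boxes $P$ of each size. Using (6.7), we obtain
$$\sum_{\ell_P\le\ell_Q}(\nu^Q_P)^2\lesssim\ell_Q\big(m(Q)+V(Q)\big).$$
For $\ell_P=2^n\ell_Q$ only $O(1)$ boxes contribute, each with $\nu_P^Q\lesssim2^{-n/2}\ell_Q^{1/2}(m(Q)+\mathsf t(Q))$. This proves (6.6).

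*Step 2.* Put $k(P)=m(P)/\sqrt{m(P)+V(P)}\le1$, with $0/0=0$. Fix an integer $g$, on which the constants in this step may depend. We claim that there are numbers $y(Q)\ge\tilde\beta(Q)$ with $\sum y^2\lesssim D$ such that
$$k(P_1)^2\wedge k(P_2)^2\lesssim\delta+y(Q)\tag{6.8}$$
whenever $P_1,P_2$ are $g$-th generation descendants of $Q$ at distance at least $3\ell_{P_1}$.

Take $\ell_Q=1$, and assume $0<k_2\le k_1$, where subscripts refer to $P_1$ and $P_2$. Let $\bar w$ be the largest spatial separation between a point used in $\nu^{P_1}$ and a point used in $\nu^{P_2}$. Such points are at distance $\asymp1$. Hence $\bar w^2\lesssim\delta+\tilde\beta(Q)$ by (2.4).

Take $C_0=8\cdot2^g$ in Lemma 6.2, and set $y=a+\tilde\beta+\mathbf 1_{\{\Gamma>\varepsilon\}}$ for a small $\varepsilon>0$. If one of $\delta,\bar w,\Gamma(Q)$ exceeds $\varepsilon$, then (6.8) is immediate.

Otherwise, consider the region $|z|\asymp1$, $|x|\le\bar w$. By Lemma 2.1 and evenness in $x$, the derivative $\partial_x^2h$ has constant sign there, and
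$$|\partial_x^2h|\gtrsim1,\qquad|\partial_x\partial_th|\lesssim\bar w,\qquad|\partial_t^2h|\lesssim\delta+\bar w^2.$$
Integrate these derivatives along the segments joining the chosen pairs. Since all these pairs have positive spatial increments,
$$m_1m_2\lesssim|A(\nu^{P_1},\nu^{P_2})|+\bar w(m_1\mathsf t_2+\mathsf t_1m_2)+(\delta+\bar w^2)\mathsf t_1\mathsf t_2.$$
Apply (6.1), absorb the term $\Gamma(Q)m_1m_2$, and use (6.6). This gives
$$k_1k_2\lesssim a(Q)+\delta+\bar w^2+\bar wk_1.$$
Either $k_2\lesssim\bar w$, or the last term can be absorbed. Both alternatives imply (6.8).

*Step 3.* For any $U\ge1$, distinguishing whether $V\le Um$ shows that
$$m\le(1+U)k^2+V/U.$$
Among the $g$-th generation descendants of $Q$, choose one that maximizes $k$. At most $133$ descendants of that generation lie closer to it than three times its size. For all the others, (6.8) bounds $k^2$. Iterating (6.5) $g$ times, with $\varepsilon_g=133\cdot2^{-g}$, yields
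$$m(Q)\le C_gU\big(\delta+y(Q)\big)+V(Q)/U+\varepsilon_g\max_Pm(P),\tag{6.9}$$
where the maximum is over that generation.

Put $u=(m-K\delta)_+$. A box with more than $18$ occupied sixth-generation descendants contains three that are pairwise nonadjacent. For such a box, Lemma 6.1 gives $\delta\lesssim\tilde\beta$. Lemma A.1 with exponent $1$ therefore implies
$$V(Q)\le CK^2\delta^2+\sum_{P\subset Q}\frac{\ell_P}{\ell_Q}\big(2u(P)^2+CK^2\tilde\beta(P)^2\big).$$
Suppose that $\varepsilon_g\le1/4$, $U\ge4C$ and $K\ge4C_gU$. Since $K\delta<1$, (6.9) becomes
$$u(Q)\le C_gUy(Q)+\frac1U\sum_{P\subset Q}\frac{\ell_P}{\ell_Q}\big(2u(P)^2+CK^2\tilde\beta(P)^2\big)+\varepsilon_g\max_Pu(P).\tag{6.10}$$

*Step 4.* Let $Y=\sum_Q(1\wedge u(Q))^2$ and $Y'=\sum_Qu(Q)\wedge u(Q)^2$. Both are finite because $E$ is finite. For a box with $m(Q)>2$, iterating (6.5) through the boxes with $m>2$ gives
$$m(Q)\le9\sum_{P\subset Q,\ m(P)>2}\ell_P/\ell_Q.$$
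Thus $\sum_{m>2}m\le18\,\#\{m>2\}\le18Y$, and so $Y'\le20Y$.

Apply $x\mapsto(1\wedge x)^2$ to (6.10) and sum over $Q$. For the sums over $P$, use $(1\wedge x)^2\le1\wedge x$, subadditivity of $1\wedge x$, and
$$\sum_{n\ge0}1\wedge(2^{1-n}u^2/U)\lesssim U^{-1/2}(u\wedge u^2).$$
For the last term use $(1\wedge\varepsilon_gu)^2\le\varepsilon_g(u\wedge u^2)$. We obtain
$$Y\le C_{g,U,K}D+C'(U^{-1/2}+\varepsilon_g)Y'$$
with an absolute constant $C'$. Choose $g$, then $U$, then $K$ sufficiently large. It follows that $Y\lesssim D$. Finally, $(\omega-K\delta)_+\le1\wedge u$. ∎

### 6.3. The upper bound on the divergence

The following formulation will also be used for estimation.

**Proposition 6.5.** *There are two finite linear combinations $\mathcal J_1,\mathcal J_2$ of the quantities $\Lambda(R)^2$ and $\phi(R)^2$, $R\in[0,\infty]$, with nonnegative coefficients independent of $\theta,\theta'$, such that $D\lesssim\mathcal J_1\wedge\mathcal J_2$. For each fixed $K$,*
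$$\mathcal J_1\lesssim\mathcal I_E\ \text{ if }|\Lambda_0|\le|\Lambda_\infty|,\qquad\mathcal J_2\lesssim\sum_Q\beta(Q)^2\ \text{ if }|\Lambda_\infty|\le|\Lambda_0|.$$

*Proof. Step 1: localization.* Let $\mathcal W$ be the Hilbert space of functions on $\mathbb R^2$ with squared norm $\|f\|_2^2+\|Lf\|_2^2$. Point evaluations and $\partial_x\colon\mathcal W\to L^2$ are bounded. Each $\nu\in H_E$ has the form $\nu(f)=\langle g_\nu,Lf\rangle$, where $\nu\mapsto g_\nu\in L^2$ is an isometry. By Bessel's inequality,
$$D\le\|L_pL_qk\|_2^2\quad\text{if }k\in\mathcal W\otimes\mathcal W\text{ equals }h(p-q)\text{ on }E\times E.\tag{6.11}$$

For dyadic $\ell$, consider the *blocks* $B=B_1\times B_2$ formed by balls of radius $\ell$ whose centers lie in $(\ell^2/16)\mathbb Z\times(\ell/4)\mathbb Z$ and are between $100\ell$ and $300\ell$ apart. The blocks have bounded overlap, and the products of the half-size balls cover $\{p\ne q\}$. Let $(\chi_B)$ be a subordinate smooth partition of unity with scale-invariant derivative bounds. Keep only the finitely many blocks for which both sets $E_i=E\cap B_i$ are nonempty.

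Rescale each block to $\ell=1$. Give functions on $E_i$ the quotient norm from $\mathcal W$, and let $\|\cdot\|_B$ be the Hilbert tensor norm on $E_1\times E_2$. This is the least norm of an extension in $\mathcal W\otimes\mathcal W$. Glue minimal extensions of $h(q-p)$ using the $\chi_B$. The right side of (6.11) is local and scale invariant, and $h(0)=0$. Hence
$$D\lesssim\sum_B\|h\|_B^2.\tag{6.12}$$

Put $r_i=\operatorname{diam}E_i\le2$ and $r=r_1+r_2$. Choose $p_0\in E_1$ and $q_0\in E_2$ with the smallest spatial separation, and write $z_B=q_0-p_0=(t_0,x_0)$. Smooth functions are multipliers for $\|\cdot\|_B$. Taylor's formula and Lemma A.2(i) therefore give
$$\|F-F(p_0,q_0)\|_B\lesssim\sqrt r\tag{6.13}$$
for any $F$ with bounded derivatives near the block.

Let $\beta_B$ be the maximum of $\beta$ over boxes of size $\asymp1$ at distance $O(1)$ from $B_1$. Then $\sum_B\beta_B^2\lesssim\sum_Q\beta(Q)^2$. For $p\in E_1$ and $q\in E_2$ we have $|\Lambda(q-p)|\lesssim\beta_B$. For distinct $p,p'$ in the same set $E_i$, Lemma 6.1 gives
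$$|p-p'|^{1/2}\big(c_*+|\Lambda(p-p')|\big)\lesssim\beta_B.\tag{6.14}$$
In particular, $\sqrt r\,c_*\lesssim\beta_B$.

*Step 2: construction of $\mathcal J_1$.* If $r_i>0$, let $Q_i$ be a box to which $E_i$ belongs and put $\omega_i=\tilde\omega(Q_i)$. Otherwise put $\omega_i=0$. By (2.2),
$$h(z)-h(z_B)=c_0\big(\gamma_\theta(z)-\gamma_\theta(z_B)\big)+x_0^2\big(\zeta(z)-\zeta(z_B)\big)+(x^2-x_0^2)\zeta(z).$$
Apply (6.13) to the first two terms. In the third, expand $x=x_0+(x_q-x_{q_0})-(x_p-x_{p_0})$ and apply Lemma A.2(ii). Its norm is at most a constant times $\mu\sum_i\sqrt{r_i}(x_0^2+\omega_i)$. By (2.4),
$$\|h\|_B^2\lesssim\Lambda(z_B)^2+\sum_{i=1,2}r_i\big(\Lambda_0^2+\mu^2\omega_i^2\big).\tag{6.15}$$
Let $\mathcal J_1$ be the sum of the right sides. It has the required form, since $\mu=\phi(0)$.

If $|\Lambda_0|\le|\Lambda_\infty|$, then $r\Lambda_0^2\lesssim\beta_B^2$ and
$$\mu\omega_i\le2K|\Lambda_0|+2\big(|\Lambda_\infty|\omega_i-K|\Lambda_0|\big)_+.$$
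A given box serves as $Q_i$ for $O(1)$ blocks of each scale, and the corresponding $r_i$ decay geometrically as the scale grows. Hence $\mathcal J_1\lesssim\mathcal I_E$.

*Step 3: construction of $\mathcal J_2$.* Let $R=R_B$ be the minimum of $R(q-p)$ on $E_1\times E_2$. We construct parameter-independent numbers $J_B\lesssim(1+R)^4$ with
$$\|\eta-\eta(z_B)\|_B\lesssim J_B\phi(R).\tag{6.16}$$
If $R=\infty$, take $J_B=0$. Fix a large constant $R_0$. If $R\le R_0$, then $\phi(R)\asymp\mu$, and (6.13) allows $J_B=\sqrt r$.

Now let $R_0<R<\infty$. By symmetry we may assume that $E_1$ lies to the left of $E_2$. Then $p_0$ is a rightmost point of $E_1$, $q_0$ is a leftmost point of $E_2$, and $98\le x_0\le302$. Write $s=|p-p_0|$ and $s'=|q-q_0|$. Call $p\in E_1$ *flat* if
$$|t_p-t_{p_0}|\le2(x_p-x_{p_0})^2/R,$$
in which case $s=x_{p_0}-x_p$. Define flat points of $E_2$ likewise. Call the block *regular* if every point that is not flat lies within distance $R^{-2}$ of $p_0$ or $q_0$.

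On the $1/R$-neighborhoods of $E_1$ and $E_2$ we have $R(q-p)\ge R-O(1)$. Cutting off to these neighborhoods and using (2.3) proves (6.16) with $J_B=R^4$. We use this value for irregular blocks.

For a regular block, every $(t,x)=q-p$ with $(p,q)\in E_1\times E_2$ satisfies
$$x\ge x_0+s+s'-2R^{-2},\qquad R|t|\le x_0^2+4(s+s')+2R^{-3}.$$
Therefore
$$R(q-p)\ge R+cR(s+s')-O(1/R).\tag{6.17}$$
A pair attaining the minimum $R$ thus has $s+s'=O(R^{-2})$. It follows that $R(z_B)=R+O(1/R)$.

On the $1/R$-neighborhoods, (6.17) still holds with error $O(1)$. By (2.3) and (2.4), for some $c'>0$,
$$|\partial_t^j\partial_x^k\eta(q-p)|\lesssim R^{2j+k}\phi(R)e^{-c'R(s+s')}$$
there. So $\eta(q-p)$ has norm $O(\phi(R))$ in the tensor product of the two spaces of Lemma A.2(iii).

Put $j_1=\max_{p\in E_1\setminus\{p_0\}}(R^2s\wedge s^{-1})$, and define $j_2$ likewise. Note that $j_i\le R$. In each variable, split a function into its value at the base point and the remainder. Lemma A.2(iii) then gives (6.16) with
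$$J_B=(j_1+j_2+j_1j_2)^{1/2}.$$

In all cases, (2.2), (6.13) and (6.16) yield
$$\|h\|_B^2\lesssim\Lambda(z_B)^2+r\Lambda_\infty^2+J_B^2\phi(R_B)^2.\tag{6.18}$$
Let $\mathcal J_2$ be the sum of the right sides.

*Step 4: the bound on $\mathcal J_2$.* Assume $c_*=|\Lambda_\infty|$. It remains to prove $J_B\phi(R)\lesssim\beta_B$. For $R\le R_0$, this follows from $\phi(R)\le|\Lambda(R)|+c_*$ and $\sqrt r\,c_*\lesssim\beta_B$.

Let $R_0<R<\infty$. If $p\in E_1$ is not flat, (2.4) and (6.14) give
$$\sqrt s\,R^5\phi(R)\lesssim\sqrt s\,\phi(R/2)\lesssim\beta_B.$$
The same holds in $E_2$. This settles irregular blocks. It also bounds $\sqrt{j_1(1+j_2)}\,\phi(R)$ when the maximum defining $j_1$ is attained at a point that is not flat, and symmetrically for $j_2$.

For flat $p$ and $q$, consider
$$f(a,a')=\big|\eta\big(z_B+(\kappa a+\kappa'a',\,a+a')\big)\big|,\qquad0\le a\le s,\quad0\le a'\le s'.$$
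The slopes are chosen so that the four corners correspond to the differences between $\{q_0,q\}$ and $\{p_0,p\}$. Flatness gives $|\kappa|,|\kappa'|\le4/R$. On this parallelogram, $x_0^2/(2R)\le|t|\lesssim1/R$ and $x\le x_0+4$. Hence $|\kappa|x/(2|t|)<1/20$, and likewise for $\kappa'$.

Differentiate the integrand in (2.2). Each directional derivative produces the leading factor $-x/(2v|t|)\asymp-R$, with relative error at most $1/20+O(1/R)$. For $R_0$ large, we obtain
$$-\partial_af\asymp Rf,\qquad\partial_a\partial_{a'}f\asymp R^2f.$$
Moreover, $f\asymp\phi(R)$ when $a,a'\le1/R$. Integration gives
$$f(0,0)-f(s,0)\gtrsim\phi(R)(1\wedge Rs),$$
$$f(0,0)-f(s,0)-f(0,s')+f(s,s')\gtrsim\phi(R)(1\wedge Rs)(1\wedge Rs').$$

The corresponding differences of $h$ are $O(\beta_B\sqrt s)$ and $O(\beta_B\sqrt{ss'})$, by Lemma 6.1 and the definition of $\beta$. Those of $c_\infty\gamma_\theta$ are $O(c_*s)$ and $O(c_*ss')$, so they obey the same bounds by (6.14). Divide by $\sqrt s$ and $\sqrt{ss'}$, respectively, and argue symmetrically in $q$. This bounds all remaining terms of $J_B\phi(R)$ by a constant times $\beta_B$. ∎

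### 6.4. Proofs for Section 3

*Proof of Theorem 3.1.* For finite $E$, Propositions 6.3–6.5 give
$$D\asymp\mathcal I_E\asymp\mathcal J_1\wedge\mathcal J_2.\tag{6.19}$$
The claim then follows from Proposition 2.2. For general $E$, both the divergence and $\mathcal I_E$ are the suprema of their values over finite subsets. For $\mathcal I_E$ this is monotone convergence.

By Hájek's theorem [9], two Gaussian laws are equivalent if their symmetrized Kullback–Leibler divergence is finite, and singular otherwise. Since $\mathcal I_E$ is symmetric in the parameters, the last assertion follows. ∎

*Proof of Theorem 3.2.* Fix $\theta,\theta'$ and choose $\Theta$ containing both. An infinite bounded set contains pairs at infinitely many scales. If $\Lambda$ has no zero, then $\sum\beta^2=\infty$. If it has a zero, Lemma 2.1 shows that the zero is unique. The upper bounds below are applied to finite subsets of $E$.

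Let $R_*=0$. Necessity of $S_0(E)<\infty$ is immediate from (3.1). For sufficiency use (6.15). By (2.1), $|\Lambda(z_B)|\lesssim\omega(Q)$ for a box $Q$ to which $\{p_0,q_0\}$ belongs. Hence $\mathcal J_1\lesssim S_0(E)$.

Let $0<R_*<\infty$. Then $c_*>0$ and $|\Lambda(R)|\asymp1\wedge|R-R_*|$. Lemma 6.1 gives $S_{R_*}(E)\lesssim\sum\beta^2$. Conversely, (6.15) gives
$$\mathcal J_1\lesssim\sum_B\big(\Lambda(z_B)^2+r\big)\lesssim S_{R_*}(E).$$

Let $R_*=\infty$. The second sum in (3.1) vanishes, which proves the first claim. We have $\beta(Q)\gtrsim\phi(R(Q))$, while (6.18) gives $\mathcal J_2\lesssim\sum_B(1+R_B)^8\phi(R_B)^2$. By (2.1), whenever $0<v<\vartheta\vee\vartheta'<v'$,
$$e^{-R/(2v)}\lesssim\phi(R)^2\le(1+R)^8\phi(R)^2\lesssim e^{-R/(2v')}.$$
Each $R_B$ is at least $R(Q)$ for a nearby box $Q$ of comparable size. The assertions about $\vartheta_c$ follow. ∎

### 6.5. Proofs for the estimators

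*Proof of Theorem 4.1.* We use the method of estimation over nets due to Le Cam [14] and Birgé [4]. The necessary entropy bound comes from (6.19). Note that $\varrho=(D+\lambda^2)^{1/2}$ is a metric on $\Theta$.

*Step 1: paths.* Let $\vartheta\le\vartheta'$, and let $R_*$ minimize $|\Lambda|$ on $[0,\infty]$. Define $\theta_s$ for $0\le s\le1$ by interpolating $\log\vartheta$ linearly and choosing the volatility so that $\Lambda_{\theta,\theta_s}(R_*)=s\Lambda(R_*)$.

If $R_*$ is an endpoint or $\vartheta=\vartheta'$, then $\log\sigma_s^2$ is linear in $s$. Otherwise $\Lambda(R_*)=0$ and $\lambda\asymp\mu$. In that case $\sigma_s^2$ is monotone, because $\gamma_\theta$ decreases in $\vartheta$. The path therefore stays in $\Theta$, and $|\theta_s-\theta|\asymp s\lambda$.

By formula (6.22) below, $s\mapsto\phi_{\theta,\theta_s}(R)$ is nondecreasing and convex, and $\phi$ is additive along the path. Hence $\phi_{\theta,\theta_s}\le s\phi$. Moreover,
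$$\Lambda_{\theta,\theta_s}(R)=s\Lambda(R_*)+\int_{R_*}^R\Lambda_{\theta,\theta_s}'(u)\,du.$$
Both terms are monotone in $s$, in the same direction. By (2.1), $|\Lambda_{\theta,\theta_s}(R)|\lesssim s|\Lambda(R)|$. Use whichever of $\mathcal J_1,\mathcal J_2$ is smaller at $(\theta,\theta')$. For every partition $(s_i)$ of $[0,1]$, this gives
$$\varrho(\theta,\theta_s)\lesssim s\varrho(\theta,\theta'),\qquad\sum_i\varrho(\theta_{s_i},\theta_{s_{i+1}})^2\lesssim\varrho(\theta,\theta')^2.\tag{6.20}$$
For $s=c/(1+\varrho(\theta,\theta'))$ with $c$ small, we have $\mathcal I_E(\theta,\theta_s)\le1$. Consequently,
$$|\theta-\theta'|\lesssim\mathfrak r(E)\big(1+\varrho(\theta,\theta')\big).\tag{6.21}$$

*Step 2: entropy.* Fix $\varepsilon>0$ and consider a closed $\varrho$-ball of radius $u\ge1$. Join two of its points with minimal and maximal diffusivity by the path of Step 1. By (6.20), this path has diameter $O(u)$ and is covered by $O_\varepsilon(u^2)$ balls of radius $\varepsilon$.

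Multiplying the volatility by $e^\tau$, with $\tau$ bounded, moves a parameter by $\varrho\asymp|\tau|\sqrt{\#E}$. Applying this operation to two parameters changes their distance by a bounded factor. Every point of the ball is thus obtained from the path with $|\tau|\lesssim1\wedge(u/\sqrt{\#E})$. It follows that an $\varepsilon$-separated subset of the ball has $O_\varepsilon(u^3)$ points.

*Step 3: the estimator.* Let $\hat\theta$ maximize the likelihood over a maximal $\varepsilon$-separated subset of $\Theta$. Let $\theta_0$ be a point of this subset with $\varrho(\theta,\theta_0)\le\varepsilon$. In the notation of Proposition 2.2, the Hellinger affinity of two of our laws is
$$\prod_j\frac{(1+\xi_j)^{1/4}}{(1+\xi_j/2)^{1/2}}\le Ce^{-c\varrho^2}.$$
The affinity bounds the probability, under one law, that the other has the larger likelihood. A union bound and Step 2 give
$$P_{\theta_0}^E\big(\varrho(\hat\theta,\theta_0)>u\big)\le Ce^{-cu^2}.$$
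For small $\varepsilon$,
$$\mathbf E_{\theta_0}\big(dP^E_\theta/dP^E_{\theta_0}\big)^2=\prod_j(1-\xi_j^2)^{-1/2}\le2.$$
By Cauchy–Schwarz, the tail bound also holds under $P_\theta^E$, with other constants. Together with (6.21), this proves the upper bound.

*Step 4: the lower bound.* Choose a pair with $\mathcal I_E\le1$ and $\lambda\ge\mathfrak r(E)/2$. Its divergence is bounded by Theorem 3.1. The two-point bound [20, Theorem 2.2] shows that the minimax risk is $\gtrsim\mathfrak r(E)^2$. ∎

*Proof of Corollary 4.2.* Equivalent laws for two distinct parameters preclude consistency. Conversely, suppose that $\mathfrak r(E_n)\not\to0$. By compactness, a subsequence of pairs with $\mathcal I_{E_n}\le1$ converges to a pair $\theta\ne\theta'$. The function $\mathcal I$ is monotone in the set and lower semicontinuous in the parameters. Hence $\mathcal I_{E_k}(\theta,\theta')\le1$ for all $k$, and so $\mathcal I_E(\theta,\theta')\le1$. The stated condition therefore implies $\mathfrak r(E_n)\to0$, and Theorem 4.1 applies. ∎

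*Proof of Corollary 4.3.* Put $\ell_0=\sqrt{T/N}\vee((1-2b)/M)$. At least of order $\ell_0^{-3}$ boxes of size $\asymp\ell_0$ have a purely spatial pair belonging to them. The same holds for purely temporal pairs. Hence
$$\mathcal I_E\gtrsim(\Lambda_0^2+\Lambda_\infty^2)\ell_0^{-3}\asymp\lambda^2\ell_0^{-3}.$$

For the converse, choose parameters with $\Lambda_0=0$ if $\ell_0$ is the spatial mesh, and with $\Lambda_\infty=0$ otherwise. Boxes smaller than $\ell_0$ then contribute nothing to (3.1). The occupied boxes with $\ell_0\le\ell_Q\lesssim1$ contribute $O(\lambda^2\ell_0^{-3})$. For larger boxes, $\beta=0$ and $\omega^2\le m\lesssim\ell_0^{-3}/\ell_Q$, which gives the same bound. Thus $\mathfrak r(E)\asymp\ell_0^{3/2}$. ∎

### 6.6. Proofs for Section 2

*Proof of Lemma 2.1.* Differentiating the Gaussian absolute moment with respect to $\vartheta$ gives the formula for $\eta$, as well as
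$$\Lambda(R)=\Lambda_\infty+\frac12\int_\vartheta^{\vartheta'}\alpha\Big(\frac R{2v}\Big)\frac{dv}v,\qquad\frac1{\alpha(u)}=1+\sqrt u\,e^{u/2}\int_0^{\sqrt u}e^{-y^2/2}dy.\tag{6.22}$$
We have $\alpha(u)\asymp(1+u)^{-1/2}e^{-u/2}$ and $1-\alpha(u)\asymp1\wedge u$. Furthermore,
$$-u\alpha'(u)=\tfrac12\alpha(u)\big(1-\alpha(u)+u\big)\asymp u\alpha(u).$$
This proves monotonicity and (2.1).

Away from the origin, $\gamma_\theta(z)$ is smooth jointly in $z$ and $\theta$. Near $t=0$ this holds because $\sqrt{|t|}\,e^{-x^2/(4v|t|)}$ vanishes to infinite order. The function $h-c_0\gamma_\theta$ is the difference of two variograms with equal values of $\sigma^2/\sqrt\vartheta$. It is therefore even in $x$, vanishes at $x=0$, and has derivatives of order $O(\mu)$. This gives the factorization $x^2\zeta$. The sign and size of $\zeta$ follow from monotonicity and (2.1).

Finally, for $|z|\asymp1$ and $R\ge1$ we have $|t|\asymp1/R$. Each time derivative of the integrand of $\eta$ then costs a factor $O(R^2)$, and each spatial derivative a factor $O(R)$. This proves (2.3). ∎

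*Proof of Proposition 2.2.* For any finitely supported signed measure $\nu$,
$$\operatorname{Var}_\theta\nu(X)=\frac{\sigma^2}{2\pi}\sum_{k\ge1}\int\frac{|\nu(e^{i\tau t}\sqrt2\sin\pi kx)|^2}{\tau^2+\vartheta^2\pi^4k^4}\,d\tau.$$
By Cauchy–Schwarz and Parseval's identity,
$$\nu(f)^2\lesssim\operatorname{Var}_\theta\nu(X)\,\|Lf\|_2^2,\qquad f\in C_c^\infty(\mathbb R\times(0,1)).\tag{6.23}$$
The covariance matrices are thus nonsingular. The variance formula shows that they are uniformly comparable and that $|\xi_j|\lesssim\lambda$. Hence $\mathrm{KL}=\frac12\sum_j(\xi_j-\log(1+\xi_j))\asymp\sum_j\xi_j^2$.

For $t\ge0$ and $x,y\in(0,1)$, put
$$F(t,x,y)=\sum_{k\ge1}\frac{2e^{-\pi^2k^2t}\sin(\pi kx)\sin(\pi ky)}{\pi^2k^2}+\frac12\mathbf E|x-y+\sqrt{2t}Z|-\frac{x+y}2+xy.$$
This function is continuous, vanishes at $t=0$, and solves $\partial_tF=\frac12(\partial_x^2+\partial_y^2)F$. Its extension by zero to $t<0$ solves the same equation in distributions, so it is smooth. Consequently,
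$$\operatorname{Cov}_\theta(X(p),X(q))=-\tfrac12\gamma_\theta(p-q)+\Sigma_\theta(p,q),$$
where $\Sigma$ is smooth in $(\theta,p,q)$ on the open strip. Using a cutoff as in (6.11), the forms on $H_E$ with kernels $\Sigma_\theta$ and $\Sigma_{\theta'}-\Sigma_\theta$ have Hilbert–Schmidt norms $O(1)$ and $O(\lambda)$. In particular, $\operatorname{Var}_\theta\nu(X)\lesssim\|\nu\|^2$ on $H_E$.

Conversely, $\|\nu\|$ is the supremum of $\nu(f)$ over $f\in C_c^\infty(\mathbb R^2)$ with $\|Lf\|_2\le1$. Such an $f$ is $1/2$-Hölder by (2.5). By interpolation, its spatial derivative is locally bounded in $L^2$. Let $\chi\in C_c^\infty(\mathbb R\times(0,1))$ equal one on the observation window, and fix $z_0\in E$. Then $\|L(\chi(f-f(z_0)))\|_2\lesssim1$, so (6.23) gives $\|\nu\|^2\lesssim\operatorname{Var}_\theta\nu(X)$.

Finally, $H_E$ has codimension one among the signed measures on $E$. Restricting the covariance difference to $H_E$ changes its squared Hilbert–Schmidt norm by $O(\lambda^2)$. The last claim follows. ∎

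## Appendix A. Auxiliary results

**Lemma A.1.** *Let $E$ be finite, $\alpha>0$ and $g\in\mathbb N$. Suppose that every box outside a family $\mathcal S$ has at most $2^{\alpha g}/2$ occupied $g$-th generation descendants. Then*
$$\sum_{P\subset Q\text{ occupied}}\ell_P^\alpha\le C_g\Big(\ell_Q^\alpha+\sum_{P\subset Q,\ P\in\mathcal S}\ell_P^\alpha\Big).$$

*Proof.* The left side is finite. Its first $g$ generations contribute at most $C_g\ell_Q^\alpha$. Group the other boxes by their $g$-th ancestor. Ancestors outside $\mathcal S$ contribute at most half of the left side. An ancestor $P\in\mathcal S$ contributes at most $8^g\ell_P^\alpha$. ∎

**Lemma A.2.** *Let $F\subset E$ be finite with diameter $0<r\le2$, let $p_0\in F$, and write $(\tau,\xi)=p-p_0$. Let $\|\cdot\|_F$ be the quotient norm induced by $\mathcal W$.*

*(i) We have $\|1\|_F\lesssim1$ and $\|\tau\|_F+\|\xi\|_F\lesssim\sqrt r$.*

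*(ii) If $F$ belongs to $Q$, then $\|\xi\|_F^2\lesssim r\tilde\omega(Q)$ and $\|\xi^2\|_F\lesssim\sqrt r\,\tilde\omega(Q)$.*

*(iii) Fix $c'>0$. For $R\ge1$, let $O$ be the $1/R$-neighborhood of $F$, and define the Hilbert norm*
$$\|u\|_{\mathcal V}^2=\sum_{i+k\le4}R^{3-4i-2k}\int_Oe^{c'R|p-p_0|}\,|\partial_t^i\partial_x^ku(p)|^2\,dp.$$
*With $j=\max_{p\in F\setminus\{p_0\}}(R^2|p-p_0|\wedge|p-p_0|^{-1})$, we have*
$$|u(p_0)|\lesssim\|u\|_{\mathcal V},\qquad\|u-u(p_0)\|_F\lesssim\sqrt j\,\|u\|_{\mathcal V}.$$

When $F$ is a single point, the centered functions vanish on $F$ and the bounds hold with $r=j=0$.

*Proof.* A smooth bump of height $a$ at scale $\ell\lesssim1$ has squared $\mathcal W$-norm $O(a^2/\ell)$. Cutting off at scales $1$ and $r$ proves (i). It also gives $\|\xi^2\|_F\lesssim r^{3/2}$, and hence (ii) when $\tilde m(Q)\ge1$.

For the rest of (ii), let $u(p_0)=0$. Take a parabolic Whitney decomposition of $\mathbb R^2\setminus F$ into boxes $S$, with partition of unity $(\varphi_S)$. Let $p_S\in F$ be a point nearest to $S$. The function $f=\sum_Su(p_S)\varphi_S$ is constant near each point of $F$, and it extends $u$. Moreover,
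$$\int_S|Lf|^2\lesssim\ell_S^{-1}\max_{S'\text{ adjacent to }S}|u(p_S)-u(p_{S'})|^2.$$
If $p_S\ne p_{S'}$, this pair belongs to a box $P$ of size $O(\ell_S)$ within distance $O(\ell_S)$ of $S$. Each $P$ occurs for $O(1)$ boxes $S$ of each size. Sum over $S$, and cut $f$ off between distances $2r$ and $3r$ from $p_0$. The cutoff costs $O(\max_Fu^2/r)$. We obtain
$$\|u\|_F^2\lesssim\sum_P\ell_P^{-1}\sup\big\{|u(p)-u(q)|^2:\ \{p,q\}\subset F\text{ belongs to }P\big\}.$$
Thus $\|\xi\|_F^2\lesssim r\tilde m(Q)$. Since $\max_F\xi^2\lesssim r^2\tilde m(Q)$, we also get $\|\xi^2\|_F^2\lesssim r^3\tilde m(Q)^2$. This proves (ii).

For (iii), take $\|u\|_{\mathcal V}=1$. Sobolev embedding on balls of radius $1/R$ gives
$$|\partial_t^i\partial_x^ku(p)|\lesssim R^{2i+k}e^{-c'R|p-p_0|/2},\qquad i+k\le2,\quad p\in O.$$
Suppose some point of $F$ has distance from $p_0$ in $[1/(4R),4/R]$. Then $j\ge R/4$, and cutting $u$ off inside $O$ gives an extension of squared norm $O(R)$.

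Otherwise, let $s_-$ be the largest distance below this interval and $s_+$ the smallest distance above it. Use the extension
$$(u-u(p_0))\chi_-+u\chi_+-u(p_0)\chi_0,$$
with the following smooth cutoffs:

- $\chi_-$ equals one within distance $s_-$ of $p_0$ and vanishes beyond $2s_-$;
- $\chi_+$ equals one at the outer points of $F$ and is supported in their $1/R$-neighborhood;
- $\chi_0$ equals one at distances between $s_+$ and $2$ from $p_0$, and vanishes below $s_+/2$ and beyond $3$.

Omit the first term if $s_-=0$, and the other two if there are no outer points. The three squared norms are $O(R^2s_-)$, $O(Re^{-cRs_+})$ and $O(1/s_+)$. Their sum is $O(j)$. ∎
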